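# Sharp Thresholds for ℓ₁ Recovery of Random Sparse Signals With Sensing Matrices From Algebraic Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**—Li, Gao, Ge, and Zhang built binary $m\times n$ sensing matrices from algebraic curves over $\mathbb F_q$. Their guarantee stops at sparsity $O(\sqrt m)$, yet their simulations suggest that the matrices compete with Gaussian ones. We determine, to first order, how many measurements basis pursuit needs for a $k$-sparse signal with uniformly random support and signs. Let the curve have genus $g$, let the divisor have bounded degree at least $\max(2,2g+1)$, and let $q\to\infty$ with $k/q\to\lambda\in(0,\infty]$. Then recovery has a sharp threshold at $m=\rho^*(\lambda)\,k\ln(n/m)$, where $\rho^*$ is explicit. The value $\rho^*(\infty)=2$ is the Gaussian constant, while $\rho^*(1)<1.96$. Thus these deterministic matrices can strictly outperform Gaussian matrices. We also prove that the threshold is $2k\ln(n/m)$ for all real unit-norm tight frames with coherence $o(1/\ln^2n)$ and $n\ge m^{1+\delta}$.

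**Index Terms**—Algebraic curve, basis pursuit, compressed sensing (CS), deterministic construction, phase transition, universality.

## I. INTRODUCTION

In compressed sensing (CS), a vector $x\in\mathbb R^n$ with $k$ nonzero entries must be found from $m\ll n$ linear measurements $\Phi x$. The standard decoder is basis pursuit,

$$\min\|x'\|_1\quad\text{subject to}\quad\Phi x'=\Phi x.\tag{1}$$

We say that $x$ is *recovered* if it is the unique solution of (1). Throughout, we write

$$L=\ln(n/m).$$

Gaussian matrices provide the benchmark. When $m/n\to0$, they pass from failure to success on a typical signal at

$$m=(2+o(1))\,kL.\tag{2}$$

The constant stays the same if the signal is nonnegative and the decoder knows this [3], [4].

Deterministic matrices are usually judged by their coherence $\mu$, the largest absolute inner product of two distinct normalized columns. DeVore [2] obtained binary matrices of small coherence from polynomials over finite fields. Li, Gao, Ge, and Zhang [1] extended the construction to arbitrary curves. Coherence certifies the recovery of all signals only for $k=O(\sqrt m)$. However, in the experiments of [1], which used a greedy decoder on test signals, one elliptic-curve matrix matched a Gaussian matrix and another did better. This raises the question of where the true threshold of these matrices lies.

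For random supports and signs, Tropp [5], [6] and Candès and Plan [7] showed that incoherent tight frames allow $k\le cm/\ln n$ for some constant $c$. Related statistical guarantees appear in [8] and [9]. These results give neither the sharp constant nor a converse.

The Gaussian phase transition is known to be universal among large classes of matrices with independent entries [10], [11]. It was observed numerically for deterministic matrices in [12], and for binary ones in [13]. Dudeja, Sen, and Lu [14] proved universality of regularized regression for nearly deterministic matrices. The closest work is the recent preprint [15], which gives a criterion for a deterministic matrix to have the Gaussian threshold when $m/n$ tends to a constant in $(0,1)$. The matrices studied here lie outside that regime, because $m/n$ tends to zero like a power of $n$.

We prove the following results for signals with uniformly random support and signs.

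1. Every sequence of real unit-norm tight frames with $n\ge m^{1+\delta}$ and $\mu\ln^2n\to0$ has the threshold (2), with both success and failure proved (Theorem 3.3).
2. For the matrices of [1] with a divisor of bounded degree at least $\max(2,2g+1)$, where $g$ is the genus, we find the threshold whenever $q\to\infty$ and $k/q\to\lambda\in(0,\infty]$ (Theorem 3.6). It equals $\rho^*(\lambda)kL$, whatever the curve and the evaluation points.
3. The constant $\rho^*(\lambda)$ can be smaller than $2$. With $k=q$ and logarithmically many evaluation points, $1.96\,kL$ measurements suffice. For nonnegative signals with random support, $1.75\,kL$ suffice (Section IV-C).

The main obstacle is that the logarithm in (2) is $\ln(n/m)$ and not $\ln n$. Near the threshold, the natural dual certificate is violated by polynomially many columns. These columns depend on the signal, and no restricted isometry property is available to control them. For tight frames we show that they behave like a random set, by using the theorem of Park and Pham [16] on expectation thresholds. The converses reweight the columns so as to represent $\Phi x$ with a smaller $\ell_1$ norm. One of these reweightings is a discrete relative of Eldan's stochastic localization [17].

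Section II collects the tools. Section III recalls the construction and proves the thresholds. Section IV treats specific curves, and Section V lists what remains open.

## II. BACKGROUND

### A. Random Signals

All asymptotic statements concern a sequence of matrices, and "w.h.p." means with probability tending to one. The letter $b$ denotes a small positive constant that may change between uses.

Let $x$ have support $S$ and sign vector $\xi\in\{0,\pm1\}^n$. By [18, Th. 4.30], $x$ is recovered if and only if

$$\langle\xi,h\rangle<\|h_{S^c}\|_1\quad\text{for all nonzero }h\in\ker\Phi.\tag{3}$$

The magnitudes of the entries are therefore irrelevant. Let $P(\Phi,k)$ be the probability of (3) when $S$ is a uniform $k$-set and the signs are independent and uniform. Let $P^+(\Phi,k)$ be the probability when all signs are positive.

Condition (3) survives the deletion of entries of $\xi$, so both probabilities are nonincreasing in $k$. Our hypotheses are strict inequalities that tolerate a small relative change of $k$. Hence it suffices to prove the theorems in models where the support has a random size, equal to $(1+o(1))k$ w.h.p.

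A *$p$-random set* contains each element independently with probability $p$. A *$p$-random sign vector* $\xi^{(p)}$ has a $p$-random support and independent uniform signs.

### B. Random Subsets

We use the inequalities of Hoeffding, Bernstein, and Efron–Stein [21], together with two further results. For a square matrix $A$, let $A_W$ be the principal submatrix on $W$, and let $\|A\|$ be the operator norm.

**Theorem 2.1 ([6, Th. 1.1]):** Let $A$ be a symmetric matrix of order at most $n$ with zero diagonal. Suppose its entries have absolute value at most $\alpha_0$ and its columns have Euclidean norm at most $\alpha_1$. If $R$ is an $r$-random set, then

$$\mathbb E\|A_R\|\le C\big(\alpha_0\ln n+\alpha_1\sqrt{r\ln n}+r\|A\|\big),$$

where $C$ is an absolute constant.

**Theorem 2.2 (Park–Pham [16]):** Let $\mathcal B$ be a family of subsets of a set of size at most $n$, closed under taking supersets. Suppose an $r$-random set belongs to $\mathcal B$ with probability less than $1/2$. Then there is a family $\mathcal W$ such that every member of $\mathcal B$ contains a member of $\mathcal W$, and

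$$\sum_{W\in\mathcal W}\Big(\frac r{C\ln n}\Big)^{|W|}\le\frac12,$$

where $C$ is an absolute constant.

### C. Mass of Null Vectors

Put $K=\{h\in\ker\Phi:\|h\|_1\le1\}$, and define

$$\nu(W)=\max_{h\in K}\|h_W\|_1,\qquad d(\xi)=\max_{h\in K}\langle\xi,h\rangle.$$

The next lemma is the standard symmetrization and contraction argument [19]. A Gaussian version of this comparison is used for subsampled unitary matrices in [20].

**Lemma 2.3:** If $S$ is a $p$-random set, then

$$\mathbb E\nu(S)\le p+\mathbb E\,d(\xi^{(2p(1-p))})\le p+2\,\mathbb E\,d(\xi^{(p)}),$$

and $\operatorname{Var}\nu(S)\le\max_{h\in K}\|h\|_\infty$.

*Proof:* Let $\chi$ be the indicator vector of $S$ and let $\chi'$ be an independent copy. Jensen's inequality gives

$$\mathbb E\nu(S)\le p+\mathbb E\max_{h\in K}\sum_f(\chi_f-\chi'_f)|h_f|.$$

The vector $\chi-\chi'$ is a $2p(1-p)$-random sign vector. Conditionally on its support, the contraction principle [19, (4.20)] replaces $|h_f|$ by $h_f$. This is the first inequality. For the second, multiply the entries of $\chi-\chi'$ by independent signs and use the fact that $d$ is a seminorm.

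If $h$ attains $\nu(S)$, then $0\le\nu(S)-\nu(S\setminus\{f\})\le|h_f|$. The squares of these differences sum to at most $\|h\|_\infty$, and the Efron–Stein inequality applies. ∎

## III. MAIN RESULT

### A. Review of the Construction via Curves

Call a linear code over $\mathbb F_q$ of length $N\ge2$ *$t$-admissible* if it has two properties:

- every nonzero codeword has at most $t<N$ zeros;
- any two coordinates of a uniformly random codeword are independent and uniform.

A *cell* is a pair $c=(P,a)$ of a coordinate and an element of $\mathbb F_q$. For a codeword $f$, write $c\in f$ if $f(P)=a$. The sensing matrix $\Phi$ of the code is the incidence matrix of cells and codewords. It has $m=Nq$ rows, and $n$ is the number of codewords.

In [1], the code consists of the values of the Riemann–Roch space $\mathcal L(G)$ at $N>\deg G$ rational points outside the support of a divisor $G$ on a curve of genus $g$. A nonzero function in $\mathcal L(G)$ vanishes at no more than $\deg G$ of these points. If $\deg G\ge2g+1$, the Riemann–Roch theorem [22] shows that evaluation at any two points is surjective. The code is then $t$-admissible with $t=\deg G$, and $n=q^{t+1-g}$. If also $t\ge2$, then $n\ge q^3$.

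**Lemma 3.1:** Let $\Phi$ come from a $t$-admissible code, and put $m'=N(q-1)+1$.

1. We have $N\le t(q+1)$ and $n\le q^{t+1}$.
2. The kernel of $\Phi$ is that of an $m'\times n$ matrix $\Psi$ with unit columns, $\Psi\Psi^T=(n/m')I$, and coherence at most $3t/N$.
3. Every vector $y$ in the range of $\Phi$ has a preimage of $\ell_1$ norm at most $\sqrt q\,\|y\|_2$.

*Proof:* The nonzero words of a two-dimensional subcode have at least $N/(q+1)$ zeros on average. Together with the Singleton bound, this gives 1).

The row space of $\Phi$ is the orthogonal sum of the constants and, for each $P$, the mean-zero functions of $f(P)$. Let $J(f,f')$ be the number of coordinates where $f$ and $f'$ agree. The projector $\Pi$ onto the row space has entries

$$\Pi(f,f')=\frac{qJ(f,f')-N+1}{n}.$$

Take the rows of $\Psi$ to be an orthonormal basis of the row space, multiplied by $\sqrt{n/m'}$. Then $\Psi^T\Psi=(n/m')\Pi$ has unit diagonal. Its other entries have absolute value at most $t(q+1)/m'\le3t/N$.

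Finally, the same formula gives $\Phi^T\Phi\succeq(n/q)\Pi$. The least-norm preimage of $y$ thus has Euclidean norm at most $\sqrt{q/n}\,\|y\|_2$, and 3) follows by Cauchy–Schwarz. ∎

### B. Incoherent Tight Frames

We first show that an approximate form of (3) is enough.

**Lemma 3.2:** Let $\xi$ be a $p$-random sign vector with support $S$. Suppose that $p\to0$ and $\max_{h\in K}\|h\|_\infty\to0$. Suppose there is a fixed $\tau\in(0,1)$ such that, for every fixed $\eta>0$, w.h.p.

$$\langle\xi,h\rangle\le\tau\|h_{S^c}\|_1+\eta\|h\|_1\quad\text{for all }h\in\ker\Phi.\tag{4}$$

Then $\limsup\mathbb E\,d(\xi)\le\tau/(1+\tau)$, and (3) holds w.h.p.

*Proof:* Let $h\in\ker\Phi$ have $\|h\|_1=1$, and put $u=\|h_S\|_1$. Under (4),

$$\langle\xi,h\rangle\le\min\{u,\ \tau(1-u)+\eta\}\le\frac{\tau+\eta}{1+\tau}.$$

Since $d(\xi)\le1$ always, the first claim follows.

Lemma 2.3 now gives $\limsup\mathbb E\nu(S)\le2\tau/(1+\tau)<1$ and $\operatorname{Var}\nu(S)\to0$. So there is a fixed $\gamma>0$ such that w.h.p. $\|h_{S^c}\|_1\ge\gamma\|h\|_1$ throughout the kernel. Apply (4) with $\eta<\gamma(1-\tau)$. ∎

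**Theorem 3.3:** Fix $\delta>0$. Let $\Phi$ be real $m\times n$ matrices with unit columns and coherence $\mu$, where $n\to\infty$ and

$$\Phi\Phi^T=\frac nmI,\qquad n\ge m^{1+\delta},\qquad\mu\ln^2n\to0.$$

Suppose that $m/(kL)\to\rho\in(0,\infty)$.

1. If $\rho>2$, then $P(\Phi,k)\to1$.
2. If $\rho<2$, then $P(\Phi,k)\to0$.
3. If $\rho>4$, then for all but a vanishing fraction of the $k$-sets $S$, every signal supported on $S$ is recovered, whatever its signs.

Write $\Lambda=\ln n$, so that $L=\Theta(\Lambda)$. Put $H=\Phi^T\Phi-I$. Tightness gives

$$H^2=(n/m-2)H+(n/m-1)I.\tag{5}$$

The diagonal of (5) shows that $n/m-1\le n\mu^2$, and therefore $k\to\infty$. A null vector satisfies $h=-Hh$. Hence $\|h\|_\infty\le\mu$ on $K$, and $d(\xi)\le\|H\xi\|_\infty$.

*Proof of 1) and 3):* Let $\xi$ be a $p$-random sign vector with $p=k/n$ and support $S$. Put $Z=H\xi$ and $\sigma^2=k/m\sim1/(\rho L)$. Fix $\tau<1$ with $\tau^2\rho>2$, and fix $\eta>0$. Define

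$$V_1=\{f:|Z_f|>\tau\},\qquad V_2=\{f\in S:|Z_f|>\eta\}.$$

For $h\in\ker\Phi$,

$$\langle\xi,h\rangle=-\langle Z,h\rangle\le\tau\|h_{S^c}\|_1+\Big(\eta+\|Z\|_\infty\big(\nu(V_1)+\nu(V_2)\big)\Big)\|h\|_1.$$

By Lemma 3.2, it suffices to show that $\|Z\|_\infty=O(1)$ w.h.p. and that $\nu(V_1),\nu(V_2)\to0$ in probability.

*Step 1: The conditional covariance.* Given $S$, the vector $Z$ has covariance matrix $M$ with entries

$$M_{ff'}=\sum_{j\in S}H_{fj}H_{jf'}.$$

We have $\mathbb EM=pH^2$. Each entry is a sum of independent terms bounded by $\mu^2$, with total variance at most $\mu^2\sigma^2$. By Bernstein's inequality, w.h.p. all entries are within $O(\mu\sigma\sqrt\Lambda+\mu^2\Lambda)=O(\mu)$ of their means. By (5), this gives

$$M_{ff}\le(1+o(1))\sigma^2,\qquad M_{ff'}=O(\mu)\quad(f\ne f').\tag{6}$$

Hoeffding's inequality for the signs then yields $\|Z\|_\infty=O(\sigma\sqrt\Lambda)=O(1)$ w.h.p.

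Theorem 2.1 gives $\mathbb E\|H_S\|=O(1)$, so $\|H_S\|\le\Lambda$ w.h.p. The columns of $\Phi$ indexed by $S$ then form a matrix of norm at most $\sqrt{1+\Lambda}$. Consequently,

$$\|M\|=O(\Lambda n/m),\qquad\|M_S\|=\|H_S\|^2\le\Lambda^2.\tag{7}$$

*Step 2: Sparse random sets are good.* Fix an arbitrarily small $\gamma>0$ with $\tau^2\rho>2(1+4\gamma)$. Let $A$ be $M$ with its diagonal set to zero. Call $W$ *good* if

$$\nu(W)\le\gamma\quad\text{and}\quad\|A_W\|\le\gamma\sigma^2,$$

and *bad* otherwise. Goodness depends on $S$ but not on the signs, and it passes to subsets.

We treat $V_1$ and $V_2$ together. For a small fixed $b>0$, set

$$(V,X,\ell,r)=(V_1,\{1,\dots,n\},\tau,e^{-(1+b)L})\quad\text{or}\quad(V_2,S,\eta,e^{-bL}).$$

Choose $b$ so small that in both cases, for large $n$,

$$r_0:=2\exp\Big(-\frac{\ell^2}{2(1+4\gamma)\sigma^2}\Big)\le re^{-bL}.\tag{8}$$

Let $R$ be an $r$-random subset of $X$. Unconditionally, $R$ is an $r'$-random subset of $\{1,\dots,n\}$ with $r'\le e^{-bL}m/n$. Lemma 2.3 and Bernstein's inequality give

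$$\mathbb E\nu(R)\le r'+2\,\mathbb E\|H\xi^{(r')}\|_\infty=O\big(r'+\sqrt{\Lambda e^{-bL}}+\mu\Lambda\big)=o(1).$$

Thus $\mathbb E[\nu(R)\mid S]=o(1)$ w.h.p. From now on, fix $S$ satisfying this estimate, (6), and (7).

By (7), $r\|M_X\|=O(\Lambda^2e^{-bL})$. The matrix $M_X$ is positive semidefinite with diagonal entries at most $1$. So $\|A_X\|\le\|M_X\|$, and the columns of $A_X$ have norm at most $\|M_X\|^{1/2}$. Theorem 2.1 gives

$$\mathbb E\|A_R\|=O\big(\mu\Lambda+\Lambda^2e^{-bL/2}\big)=o(\sigma^2).$$

Therefore $R$ is bad with probability $o(1)$.

*Step 3: The set $V$ is good.* Apply Theorem 2.2 to the bad subsets of $X$, obtaining a family $\mathcal W$. Its members are nonempty. We may discard those that lie in no minimal bad set.

Let $W_0$ be a minimal bad set. If $|W_0|\ge3$, then, after padding with zeros,

$$A_{W_0}=\frac1{|W_0|-2}\sum_{f\in W_0}A_{W_0\setminus\{f\}}.$$

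Hence $\|A_{W_0}\|\le3\gamma\sigma^2$. For $|W_0|\le2$, the same bound follows from (6). So every $W\in\mathcal W$ satisfies $\|M_W\|\le(1+4\gamma)\sigma^2$.

If $W\subseteq V$, some $e\in\{\pm1\}^W$ has $\langle e,Z_W\rangle>\ell|W|$. For fixed $e$, the left side is a Rademacher sum of variance

$$e^TM_We\le(1+4\gamma)\sigma^2|W|.$$

Hoeffding's inequality and a union bound over $e$ give $\Pr[W\subseteq V]\le r_0^{|W|}$. By (8),

$$\Pr[V\text{ is bad}]\le\sum_{W\in\mathcal W}r_0^{|W|}\le\frac{C\Lambda r_0}{r}=o(1).$$

As $\gamma$ is arbitrarily small, 1) follows.

For 3), note that when $\rho>4$ the argument above applies at density $2p(1-p)$. Lemmas 2.3 and 3.2 then give $\nu(S)<1/2$ w.h.p. This implies (3) for all signs. ∎

*Proof of 2):* Let $b_1,\dots,b_k$ be independent and uniform among the $2n$ columns of $\Phi$ and $-\Phi$. Let $x$ be the sum of the corresponding signed unit vectors, so that $\Phi x=\sum_ib_i$. The expected number of pairs with $b_i=\pm b_j$ is $o(k)$. Hence $\|x\|_1=(1-o(1))k$ w.h.p.

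Given its size, which is at most $k$, the signed support of $x$ is uniform. It therefore suffices to find, w.h.p., a representation of $\Phi x$ with smaller $\ell_1$ norm.

Fix $\tau>1$ and $\kappa$ with $\tau^2\rho/2<\kappa<1$. Put

$$\theta=\tau m/k,\qquad\beta=k\theta^2/m\sim\tau^2\rho L,\qquad T=e^{\kappa L}.$$

Then $\theta\mu\to0$ and $\beta^2\mu\to0$. Write $\operatorname{av}_a$ for the average over the $2n$ signed columns $a$, so that $\operatorname{av}_aaa^T=I/m$. Define the nonnegative variables

$$\pi_i(a)=\prod_{j\le i}(1+\theta\langle a,b_j\rangle)\mathbf 1[b_j\ne\pm a],\qquad v_i(a)=\pi_i(a)\,\mathbf 1\Big[\max_{j\le i}\pi_j(a)\le T\Big].$$

*Step 1: Moments of $v_i$.* Each factor of $\pi_i(a)$ has mean $1-1/n$. For fixed $u\in(0,1)$, Taylor's formula bounds its $(1+u)$th moment by $e^\psi$, where

$$\psi=(1+o(1))\,u(1+u)\frac{\theta^2}{2m}.$$

Thus $\pi_i$ and $\pi_i^{1+u}e^{-i\psi}$ are supermartingales. Stopping both at the first time that $\pi_j>T$ gives

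$$\mathbb E[\pi_i-v_i]\le T^{-u}e^{k\psi}.$$

For small $u$, this is at most $e^{-bL}$. Therefore

$$1-\zeta\le\mathbb Ev_i(a)\le1,\qquad\zeta=k/n+e^{-bL}=o(1/\beta).\tag{9}$$

If $a'\ne\pm a$, the product of corresponding factors of $\pi_i(a)$ and $\pi_i(a')$ has mean

$$1-\frac2n+\theta^2\langle a,a'\rangle\Big(\frac1m-\frac2n\Big)\le1+\frac{\theta^2\mu}{m}.$$

Hence

$$\mathbb E\,v_i(a)v_i(a')\le\begin{cases}e^{\beta\mu},&a'\ne\pm a,\\ T,&a'=\pm a.\end{cases}\tag{10}$$

*Step 2: The weights.* Put

$$w(a)=1+\theta\sum_{i=1}^kv_{i-1}(a)\langle a,b_i\rangle.$$

Let $j$ be the first index with $v_j(a)=0$, or $j=k$ if there is none. The sum telescopes to $w(a)=v_{j-1}(a)(1+\theta\langle a,b_j\rangle)$. This is negative only if $b_j=-a$. The negative part of $w(a)$ therefore has expectation at most $k\theta/(2n)=o(1)$.

The summands defining $w(a)$ are martingale differences. So $\mathbb Ew(a)=1$ and

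$$\operatorname{Cov}(w(a),w(a'))=\frac{\theta^2}{m}\langle a,a'\rangle\sum_{i=1}^k\mathbb E\,v_{i-1}(a)v_{i-1}(a').$$

By (10), the variance of $\operatorname{av}_aw(a)$ is at most $\beta(\mu e^{\beta\mu}+T/n)=o(1)$. Consequently, w.h.p.

$$\operatorname{av}_a|w(a)|\le1+o(1).\tag{11}$$

*Step 3: The barycenter.* Let $D_i=\operatorname{av}_a(v_i(a)-1)aa^T$. Then

$$\operatorname{av}_aw(a)a=\frac\theta m\Phi x+e,\qquad e=\theta\sum_{i=1}^kD_{i-1}b_i.$$

By (9), (10), and $\operatorname{av}_{a,a'}\langle a,a'\rangle^2=1/m$,

$$\mathbb E\|D_i\|_F^2=\operatorname{av}_{a,a'}\langle a,a'\rangle^2\,\mathbb E(v_i(a)-1)(v_i(a')-1)\le\frac{e^{\beta\mu}-1+2\zeta}{m}+\frac{T+1}{n}.$$

The right side is $o(1/(\beta m))$. By orthogonality of martingale differences,

$$\mathbb E\|e\|_2^2=\frac{\theta^2}{m}\sum_{i=1}^k\mathbb E\|D_{i-1}\|_F^2=o(1/m).$$

Now $e=\operatorname{av}_am\langle a,e\rangle a$, and $\operatorname{av}_a|m\langle a,e\rangle|\le\sqrt m\,\|e\|_2=o(1)$ w.h.p. Thus

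$$\Phi x=\frac k\tau\operatorname{av}_a\big(w(a)-m\langle a,e\rangle\big)a.$$

By (11), this representation has $\ell_1$ norm at most $(1+o(1))k/\tau<\|x\|_1$. ∎

**Corollary 3.4:** The conclusions of Theorem 3.3 hold for the sensing matrices of $t$-admissible codes with $n\to\infty$, $n\ge m^{1+\delta}$, and $t\ln^2n=o(N)$.

*Proof:* Apply Theorem 3.3 to the matrix $\Psi$ of Lemma 3.1. Since $N\le t(q+1)$, we have $q\to\infty$, and so $m'\sim m$. ∎

### C. Main Theorem

When $N$ is of order $\ln q$, a cell receives on average a bounded number of support columns, and Poisson statistics replace Gaussian ones.

For $\lambda>0$, let $Y$ be a sum of Poisson$(\lambda)$ many independent uniform signs. Then $\mathbb E|Y|<\lambda$. Whenever $\tau\,\mathbb E|Y|<\lambda$, define

$$\omega_\tau(y)=\frac{\tau y}{\lambda}+\sqrt{z^2+\frac{\tau^2y^2}{\lambda^2}},$$

where $z\in(0,1]$ is the unique number with $\mathbb E\omega_\tau(Y)=1$. Note that

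$$\omega_\tau(y)-\omega_\tau(-y)=\frac{2\tau y}{\lambda},\qquad\ln\frac{\omega_\tau(y)}{z}=\operatorname{arsinh}\frac{\tau y}{\lambda z}.\tag{12}$$

Set

$$I(\lambda)=\mathbb E\,\omega_1(Y)\ln\omega_1(Y),\qquad\rho^*(\lambda)=\frac1{\lambda I(\lambda)},\qquad\rho^*(\infty)=2.$$

For an odd function $\varphi$ of at most linear growth, we have

$$\mathbb E\varphi(Y+1)=\frac{\mathbb E[Y\varphi(Y)]}{\lambda}=\mathbb E[\omega_1(Y)\varphi(Y)].$$

Jensen's inequality therefore gives

$$\mathbb E\varphi(Y+1)-\ln\mathbb Ee^{\varphi(Y)}\le I(\lambda),\tag{13}$$

with equality for $\varphi=\ln(\omega_1/z)$.

For nonnegative signals, let $Y^+$ be Poisson$(\lambda)$ and set

$$I^+(\lambda)=\mathbb E\ln\frac{Y^++1}{\lambda},\qquad\rho^+(\lambda)=\frac1{\lambda I^+(\lambda)}.$$

Both $I$ and $I^+$ are positive and continuous.

We use the following signal model. Put $\lambda=k/q$ and $p=k/n$. The entries $x_f$ are independent, and each is a sum of Poisson$(p)$ many uniform signs. In the *nonnegative model* all these signs are $+1$, and $Y$ stands for $Y^+$. Put $s=\Phi x$. Each $s(c)$ has the law of $Y$. The next lemma says that the cells of a few codewords are almost independent.

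**Lemma 3.5:** Let the code be $t$-admissible with $t$ bounded, $q\to\infty$, $N\le\ln^3q$, and $\lambda=O(N)$. Let $W$ be a set of boundedly many codewords, and let $\mathcal C$ be the set of their cells. Define

$$s^W(c)=\sum_{f\notin W:\ c\in f}x_f\qquad(c\in\mathcal C).$$

If $Q$ is positive and $|\ln Q(u)-\ln Q(u')|=O(\|u-u'\|_1)$, then

$$\mathbb EQ(s^W)=(1+O(q^{-1/2}))\,\mathbb EQ\big((Y_c)_{c\in\mathcal C}\big),$$

where the $Y_c$ are independent copies of $Y$.

*Proof:* Let $s'$ be the contribution of the codewords that contain exactly one cell of $\mathcal C$. Its coordinates are independent.

At most $|\mathcal C|^2n/q^2$ codewords contain two or more cells of $\mathcal C$. Each of them that is not in $W$ contains at most $t|W|$ such cells. Thus $s^W=s'+u$, where $u$ is independent of $s'$ and $\|u\|_1$ is at most a constant times a Poisson variable of mean $O(\lambda N^2/q)$.

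Restoring the missing Poisson intensity independently in each cell gives $(Y_c)=s'+u'$, where $u'$ has the same two properties. Hence both expectations equal $(1+O(\lambda N^2/q))\,\mathbb EQ(s')$. ∎

**Theorem 3.6:** Let $\Phi$ be the sensing matrices of $t$-admissible codes, where $t$ is bounded, $n\ge q^3$, and $q\to\infty$. In particular, $\Phi$ may come from any curves and divisors of bounded degree at least $\max(2,2g+1)$. Suppose that

$$k/q\to\lambda_0\in(0,\infty],\qquad m/(kL)\to\rho\in(0,\infty).$$

1. If $\rho>\rho^*(\lambda_0)$, then $P(\Phi,k)\to1$.
2. If $\rho<\rho^*(\lambda_0)$, then $P(\Phi,k)\to0$.
3. If $\lambda_0<\infty$ and $\rho>\rho^+(\lambda_0)$, then $P^+(\Phi,k)\to1$.

By Lemma 3.1, $L=\Theta(\ln q)$ and $n\ge m^{1.4}$ for large $q$. Also $N\sim\rho\lambda L$. Along any subsequence with $N>\ln^3q$, we have $\lambda_0=\infty$ and Corollary 3.4 applies. So we assume $N\le\ln^3q$, which makes Lemma 3.5 available.

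*Proof of 1):* Let $\xi$ be the sign vector of $x$, with support $S$.

*Step 1: A test function.* For an odd function $\varphi$, write $\psi_j(u)=\ln\mathbb Ee^{u\varphi(Y+j)}$. We choose a uniformly bounded $\varphi$, a number $A>0$ with $NA=\Theta(L)$, and a fixed $\tau\in(0,1)$, with two properties. First,

$$N(\tau A-\psi_0(1))\ge(1+b)L.\tag{14}$$

Second, for every fixed $\eta>0$ there are fixed $u,b>0$ such that

$$N(\psi_1(\pm u)\mp uA)-u\eta L\le-bL.\tag{15}$$

Suppose $\lambda_0<\infty$. The hypothesis says that $NI(\lambda_0)/L$ has a limit greater than $1$. Take the optimizer in (13) for $\lambda_0$, truncated at $\pm B$ for a large fixed $B$, and put $A=\mathbb E\varphi(Y+1)$. By dominated convergence, (14) holds for $\tau$ close to $1$. Also $\psi_1(u)=uA+O(u^2)$, which gives (15).

Suppose $\lambda_0=\infty$. Take $\varphi(y)$ to be $y/\lambda$ truncated at $\pm1$, and put $A=1/\lambda$. Since $\mathbb E|Y|^3=O(\lambda^{3/2})$, Taylor's formula gives

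$$\psi_j(u)=\frac{ju+u^2/2+o(1)}{\lambda}\qquad(j=0,1).$$

Then (14) holds once $(\tau-1/2)\rho>1$, and (15) holds for small $u$.

*Step 2: Exceptional codewords.* The vector $F(f)=\sum_{c\in f}\varphi(s(c))$ lies in the row space of $\Phi$. Let $V$ consist of the codewords $f$ for which one of the following holds:

- $x_f=0$ and $|F(f)|>\tau NA$;
- $|x_f|=1$ and $|F(f)-x_fNA|>\eta L$;
- $|x_f|\ge2$.

Let $W$ be a set of bounded size. A codeword $f\in W$ shares at most $t|W|$ cells with the other members of $W$. Up to $O(1)$, $F(f)$ is therefore the sum of $\varphi(s^W(c)+x_f)$ over its remaining cells. These sets of cells are disjoint for different $f\in W$.

Condition on $(x_f)_{f\in W}$, which is independent of $s^W$. For each $f$ with $|x_f|\le1$, specify the direction of its deviation. Bound the indicator of that deviation by the exponential used in Chernoff's bound, with parameter $1$ if $x_f=0$ and parameter $u$ otherwise. Lemma 3.5 applies to the product of these exponentials. By (14), (15), and symmetry,

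$$\Pr[W\subseteq V]\le C_{|W|}\big(e^{-(1+b)L}+pe^{-bL}+p^2\big)^{|W|}\le C_{|W|}\Big(\frac{q^{1-b'}}{n}\Big)^{|W|}.\tag{16}$$

Here $b'>0$ does not depend on $|W|$. We used $e^{-L}=Nq/n$ and $p=\lambda q/n$.

*Step 3: The set $V$ carries little mass.* Say that two codewords *meet* if they share a cell. A codeword meets at most $Nn/q$ codewords. By (16), the probability that some codeword meets $D$ members of $V$ is at most $C_D\,n(Nq^{-b'})^D$. Since $n\le q^{t+1}$, this tends to zero for a large fixed $D$.

For $h\in\ker\Phi$, the equation $\Phi^T\Phi h=0$ gives

$$|h_f|\le\frac tN\sum_{f'\ne f:\ f'\text{ meets }f}|h_{f'}|.$$

Hence $\|h\|_\infty\le t/N$ on $K$. Summing over $f\in V$ gives $\nu(V)\le tD/N$ w.h.p.

Finally, $\langle F,h\rangle=0$ and $\|F\|_\infty=O(N)$. Therefore

$$NA\langle\xi,h\rangle=\langle NA\xi-F,h\rangle\le\tau NA\|h_{S^c}\|_1+(\eta L+O(1))\|h\|_1.$$

Since $NA=\Theta(L)$ and $\eta$ is arbitrary, Lemma 3.2 applies. ∎

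*Proof of 2):* We choose fixed $\tau>1$, $\kappa<1$, and $u\in(0,1)$ so that $\omega=\omega_\tau$ and $T=e^{\kappa L}$ satisfy

$$T^{-u}\big(\mathbb E\omega(Y)^{1+u}\big)^N\le e^{-bL}.\tag{17}$$

If $\lambda_0<\infty$, this is possible because $NI(\lambda_0)/L$ has a limit less than $1$, and

$$\ln\mathbb E\omega(Y)^{1+u}=u\,\mathbb E\omega(Y)\ln\omega(Y)+O(u^2).$$

If $\lambda_0=\infty$, then $1-\tau^2/\lambda\le z^2\le1$. Hence

$$\omega(Y)-1=\frac{\tau Y}{\lambda}+O\Big(\frac{\lambda+Y^2}{\lambda^2}\Big).$$

Taylor's formula gives $N\ln\mathbb E\omega(Y)^{1+u}\sim u(1+u)\tau^2\rho L/2$, and (17) can be arranged because $\rho<2$.

In both cases $\mathbb E\omega(Y)^3=O(1)$, and by (12) $\ln\omega$ has a bounded Lipschitz constant. Define

$$\Omega(f)=\prod_{c\in f}\omega(s(c)),\qquad w(f)=\mathbf 1[x_f=0]\min\{\Omega(f),T\},$$

and, for each cell $c$,

$$e(c)=\frac qn\sum_{f:\ c\in f}w(f)-\omega(s(c)).$$

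Put $m_2=\mathbb E\omega(Y)^2$. For codewords $f,f'$ containing $c$, Lemma 3.5 gives four estimates.

- We have $\mathbb E[w(f)\omega(s(c))]\ge m_2-O(q^{-b})$. This uses $\min\{\Omega,T\}\ge\Omega-T^{-u}\Omega^{1+u}$, (17), and $\Pr[x_f\ne0]\le p$.
- If $f$ and $f'$ share only $c$, then $\mathbb E\,w(f)w(f')\le m_2+O(q^{-1/2})$.
- If $f\ne f'$ share another cell, then $\mathbb E\,w(f)w(f')=O(m_2^t)=O(1)$. Such pairs form a fraction at most $N/q$ of the pairs through $c$.
- We have $\mathbb Ew(f)^2\le2T$. The pairs with $f=f'$ form a fraction $q/n\le e^{-L}$.

Expanding the square, we obtain

$$\mathbb E\,e(c)^2=O(q^{-b}).\tag{18}$$

The $q$ values $s(c)$ at one fixed coordinate are independent. Averaging over these cells and using (18) shows that $n^{-1}\sum_fw(f)=1+o(1)$ w.h.p.

Define $\tilde w$ and $\tilde e$ in the same way from $-x$, which has the same law as $x$. Put

$$x'=\frac k{2\tau n}(w-\tilde w).$$

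Then $\|x'\|_1\le(1+o(1))k/\tau$ w.h.p. By (12),

$$\Phi x'=s+\frac\lambda{2\tau}(e-\tilde e).$$

The error term lies in the range of $\Phi$. By Lemma 3.1 and (18), w.h.p. it has a preimage of $\ell_1$ norm

$$O\big(\sqrt q\cdot\lambda\sqrt{Nq}\cdot q^{-b/4}\big)=o(k).$$

Subtracting this preimage from $x'$ gives a feasible point of (1) with norm at most $(1+o(1))k/\tau$. Since $\|x\|_1\ge(1-o(1))k$ w.h.p., $x$ is not recovered. ∎

*Proof of 3):* Work in the nonnegative model. Let $\varphi(y)$ be $\ln(y/\lambda_0)$ truncated at $\pm B$, and put $A=\mathbb E\varphi(Y+1)$. At $\lambda=\lambda_0$, as $B\to\infty$, we have $A\to I^+(\lambda_0)$ and $\psi_0(1)\to0$. So (14) and (15) hold for a large fixed $B$ and $\tau$ close to $1$.

Define $V$ as in the proof of 1), with two changes:

- when $x_f=0$, only the deviation $F(f)>\tau NA$ counts;
- when $x_f=1$, we also put $f$ in $V$ if fewer than $Ne^{-\lambda}/2$ of its cells have $s(c)=1$.

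The new deviation also has a Chernoff bound $e^{-bL}$, because $\Pr[Y=0]=e^{-\lambda}$. Thus (16) remains valid, and $\nu(V)=O(1/N)$ w.h.p.

Let $h\in\ker\Phi$. A cell with $s(c)=1$ lies on exactly one member $f$ of $S$. At such a cell, $|h_f|$ is at most the mass of $h$ on the codewords outside $S$ that contain $c$. Summing over these cells gives $\|h_{S\setminus V}\|_1\le2e^\lambda\|h_{S^c}\|_1$. Hence

$$\|h\|_1\le C\|h_{S^c}\|_1,\tag{19}$$

where $C$ does not depend on $\eta$.

All columns of $\Phi$ have the same sum, so $\sum_fh_f=0$. Therefore $\|x+h\|_1\le\|x\|_1$ forces $x+h\ge0$, and so $h\ge0$ outside $S$. For such $h$,

$$0=\sum_f(F(f)-NA)h_f\le(\eta L+O(1))\|h\|_1-(1-\tau)NA\|h_{S^c}\|_1.$$

For small $\eta$ and large $q$, (19) now gives $h=0$. ∎

## IV. EXAMPLES

### A. Elliptic Curves

Take an elliptic curve over $\mathbb F_q$ with all its $N=q+O(\sqrt q)$ finite rational points. Let $G$ be $t$ times the point at infinity, so that $n=q^t$. If $t\ge3$ and $t^3\ln^2q=o(q)$, Corollary 3.4 applies. The threshold sparsity is

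$$k\sim\frac{q^2}{2(t-2)\ln q},$$

exactly as for a Gaussian matrix of the same size. The coherence guarantee of [1], which concerns all signals, is of order $q/t$.

Likewise, DeVore's matrices for polynomials of degree at most $t$, where $t\ge2$ and $t^3\ln^2q=o(q)$, have the threshold $k\sim q^2/(2(t-1)\ln q)$.

### B. Hermitian Curves

Let $q$ be a square and take the $N=q^{3/2}$ finite rational points of the Hermitian curve. Let $G$ be $t$ times the point at infinity, where

$$\sqrt q+1\le t\le q^{2/3}.$$

The space $\mathcal L(G)$ is spanned by monomials in the two coordinate functions, whose pole orders are $\sqrt q$ and $\sqrt q+1$ [22]. It contains the constants and both coordinates. So the code is $t$-admissible and $n\ge q^3=m^{6/5}$.

The dimension is at most $(t/\sqrt q+1)^2\le4q^{1/3}$. Thus $t\ln^2n=O(q^{4/3}\ln^2q)=o(N)$. By Corollary 3.4, the threshold is again $m=2kL$.

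### C. Few Evaluation Points

Let $\lambda=1$, so that

$$\Pr[Y=j]=e^{-1}\sum_{i\ge0}\frac{2^{-(2i+|j|)}}{i!\,(i+|j|)!}.$$

For $\varphi(y)=\operatorname{arsinh}(1.8y)$, direct summation gives

$$\mathbb E[Y\varphi(Y)]>1.101,\qquad\mathbb Ee^{\varphi(Y)}=\mathbb E\sqrt{1+3.24\,Y^2}<1.802.$$

By (13), $I(1)>1.101-\ln1.802>0.512$. Also

$$I^+(1)=e^{-1}\sum_{j\ge1}\frac{\ln(j+1)}{j!}>0.573.$$

Hence

$$\rho^*(1)<1.96,\qquad\rho^+(1)<1.75.$$

Fix $t\ge3$ and use only $N=\lceil1.96(t-2)\ln q\rceil$ points of an elliptic curve, chosen arbitrarily. As $q\to\infty$, basis pursuit recovers a $q$-sparse signal with random support and signs w.h.p. By (2), a Gaussian matrix of the same size fails w.h.p. For nonnegative signals the same comparison holds with $1.75$ in place of $1.96$.

## V. CONCLUSION

For divisors of bounded degree at least $\max(2,2g+1)$, and sparsity at least of order $q$, we have located the threshold of basis pursuit on random signals for sensing matrices from algebraic curves. With many evaluation points, these matrices match Gaussian matrices to first order. With a suitable logarithmic number of points, they do strictly better.

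Several questions remain open. For nonnegative signals we proved only that $\rho>\rho^+(\lambda)$ is sufficient. Hermitian curves with $\deg G\ge2g$, the range considered in [1], do not satisfy our hypotheses. Finally, our results are asymptotic and concern basis pursuit. The corresponding threshold for orthogonal matching pursuit, the decoder used in the experiments of [1], is not determined here.
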